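\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\ii}{\mathcal{I}}
\newcommand{\dd}{\mathcal{D}}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\by}{\mathbf{Y}}
\newcommand{\bw}{\mathbf{W}}
\newcommand{\bv}{\mathbf{V}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the Kuhn-Tucker property\\
of the synchronous deautoconvolution algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the algorithm of Finesso and Spreij for fitting, in
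$\ii$-divergence, the autoconvolution of a nonnegative signal to nonnegative
data of the same length. Their main theorem asserts that every limit point of
the iterates satisfies the Kuhn-Tucker conditions. We give a short proof, which
needs positivity of the first observation only and shows in addition that the
whole sequence converges. One step of the algorithm equates the row sums of two
symmetric arrays. This fact yields a descent estimate by Jensen's inequality and
a gradient estimate by the triangle inequality. With the classical gradient
inequality for analytic functions, applied at a single point, the two estimates
produce a local Lyapunov function.

\medskip\noindent
\textsl{AMS subject classification:} 93B30, 94A17, 90C26
\end{abstract}

\section{Introduction}

This paper is about synchronous positive deautoconvolution. Nonnegative data
$y_0,\ldots,y_n$ are to be approximated, in the sense of $\ii$-divergence, by
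the values $(x*x)_k=\sum_{i=0}^k x_ix_{k-i}$ generated by a nonnegative signal
$x_0,\ldots,x_n$. Finesso and Spreij~\cite{fs} constructed an algorithm for this
nonconvex problem by the alternating minimization method of Csisz\'ar and
Tusn\'ady~\cite{ct}. Their main result, \cite[Theorem~4.1]{fs}, says that every
limit point of the iterates is a Kuhn-Tucker point. (Statements from \cite{fs}
and \cite{fshalf} are quoted from the arXiv versions.)

The argument in \cite{fs} has several stages. Two partial minimization problems
are solved, one of them by product formulas that depend on the parity of $n$,
and a Pythagorean identity is established for each. From these it is deduced,
for strictly positive data, that limit points are fixed points
\cite[Lemma~4.1]{fs}. What remains is the hardest part, the sign of the gradient
in the coordinates that vanish at a limit point. For this the reader is
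referred, without details, to an analogous result for signals of half support,
\cite[Proposition~4.8]{fshalf}. There one distinguishes cases according to the
times at which the iterates enter and leave the region where a partial
derivative is negative. We know of no other proof for the synchronous algorithm.

Our purpose is to replace this chain by one direct argument. For a
\emph{convergent} sequence of iterates the sign condition is immediate, and
convergence follows from two elementary estimates. No partial minimization,
Pythagorean identity, fixed point lemma or entrance time is needed, and of the
data we assume only $y_0>0$. The price is one classical tool that does not
appear in \cite{fs}, the gradient inequality of {\L}ojasiewicz~\cite{loj}. It is
a local statement about an arbitrary analytic function and involves neither
iterations nor constraints. Everything that concerns the algorithm is proved
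below.

The general strategy is not new. Deducing convergence from the gradient
inequality goes back to {\L}ojasiewicz for gradient flows; for descent methods
see Absil, Mahony and Andrews~\cite{ama}. Closest to our proof is that of Salek
and Hayashi \cite[Theorem~2.4]{sh}, who treat an explicit exponential update for
wiretap channels. They use square root coordinates, the Hellinger lower bound on
the divergence, and the same growth argument at the boundary as we do. Related
results for Bregman methods with separable kernels are due to Chen and
So~\cite{cs} and to Chen, Fan and So~\cite{cfs}. The update studied here is
implicit and couples the coordinates. Our contribution is the observation that
the coupling causes no work if steps are measured on the array
$(\sqrt{x_ix_j})$, since both estimates then follow from an equality of row
sums.

The paper is organized as follows. Section~\ref{section:problem} fixes the
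problem and states the gradient inequality. Section~\ref{section:lift}
introduces the arrays. Section~\ref{section:algorithm} contains the algorithm,
the two estimates and the theorem. The example in Section~\ref{section:example}
shows why the boundary case needs more than small steps and complementarity at
limit points. The appendix solves the update equations, for even and odd $n$ at
once.

\section{Problem statement and preliminaries}\label{section:problem}

Throughout, $y\in\rr^{n+1}_+=[0,\infty)^{n+1}$ is fixed with $y_0>0$, and $N$ is
the largest index with $y_N>0$. For strictly positive data $N=n$. A term
$u\log(u/v)$ is read as zero when $u=0$.

\begin{problem}\label{problem}
Minimize over $x\in\rr^{n+1}_+$ the function
\begin{equation}\label{eq:cost}
\ii(x)=\sum_{k=0}^n\Big(y_k\log\frac{y_k}{(x*x)_k}-y_k+(x*x)_k\Big).
\end{equation}
\end{problem}

The criterion is finite precisely on
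\[
\dd=\{x\in\rr^{n+1}_+:\ (x*x)_k>0\text{ whenever }y_k>0\},
\]
and \eqref{eq:cost} defines a real analytic function on an open neighborhood of
$\dd$ in $\rr^{n+1}$. Note that $x_0>0$ on $\dd$, and that $\dd$ contains
\[
\pp=\{x\in\rr^{n+1}_+:\ x_0,\ldots,x_N>0\}.
\]
For $x\in\dd$ put $\rho_k=y_k/(x*x)_k$, with $\rho_k=0$ if $y_k=0$, and
\[
s_j(x)=\sum_{i=0}^{n-j}x_i\,,\qquad a_j(x)=\sum_{i=0}^{n-j}x_i\rho_{i+j}\,.
\]
Differentiation of \eqref{eq:cost} gives
\begin{equation}\label{eq:grad}
\nabla_j\ii(x)=2\big(s_j(x)-a_j(x)\big).
\end{equation}
A point $x\in\dd$ is a \emph{Kuhn-Tucker point} of Problem~\ref{problem} if
\[
x_j\nabla_j\ii(x)=0\quad\text{and}\quad\nabla_j\ii(x)\ge0,\qquad j=0,\ldots,n.
\]

We write $\|\cdot\|$ for the Euclidean norm of vectors and of arrays. The only
result that we import is the following one from \cite{loj}; see also
\cite[Proposition~6.8]{bm} and \cite{ama}.

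\begin{proposition}[gradient inequality]\label{prop:loj}
Let $f$ be real analytic in a neighborhood of $\bar z\in\rr^d$. There are
$\theta\in(0,1)$ and $c>0$ such that
$|f(z)-f(\bar z)|^\theta\le c\,\|\nabla f(z)\|$ for all $z$ in some neighborhood
of $\bar z$.
\end{proposition}

\section{Lifting}\label{section:lift}

To $x\in\dd$ we attach three symmetric arrays, indexed by the pairs $i,j\ge0$
with $i+j\le n$,
\[
\bw_{ij}(x)=x_ix_j\,,\qquad
\by_{ij}(x)=x_ix_j\rho_{i+j}\,,\qquad
\bv_{ij}(x)=\sqrt{x_ix_j}\,.
\]
The first two are the matrices of \cite{fs}, reindexed as in
\cite[Remark~3.6]{fshalf}. The third determines the signal continuously, through
\begin{equation}\label{eq:recover}
x_j=\bv_{0j}(x)^2/\bv_{00}(x)\,,\qquad \bv_{00}(x)=x_0>0.
\end{equation}
Row $j$ of $\bw(x)$ has sum $x_js_j(x)$, and row $j$ of $\by(x)$ has sum
$x_ja_j(x)$. Hence $\bw(x')$ and $\by(x)$ have the same row sums if and only if
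\begin{equation}\label{eq:match}
x'_j\,s_j(x')=x_j\,a_j(x)\,,\qquad j=0,\ldots,n.
\end{equation}

\begin{lemma}\label{lemma:solve}
For $x\in\pp$ the system \eqref{eq:match} has exactly one solution
$x'\in\rr^{n+1}_+$. It belongs to $\pp$, and $x'_j=0$ for $j>N$.
\end{lemma}

\begin{proof}
Existence and uniqueness are shown in Appendix~\ref{app}. For $j\le N$ one has
$x_ja_j(x)\ge x_jx_{N-j}\rho_N>0$, hence $x'_j>0$. For $j>N$ one has $a_j(x)=0$
and $s_j(x')\ge x'_0>0$, hence $x'_j=0$.
\end{proof}

\begin{remark}
Some positivity of the data is needed already here. For $n=1$ and $y=(0,1)$ the
system reads $x'_0(x'_0+x'_1)=x'_0x'_1=\frac12$ and has no solution. The
condition $y_0>0$ is the one under which \cite{fs} shows that
Problem~\ref{problem} has a minimizer. It is weaker than the hypothesis of
\cite[Lemma~4.1]{fs}, on which the main theorem of that paper rests.
\end{remark}

\section{The algorithm}\label{section:algorithm}

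Algorithm~1 of \cite{fs} repeatedly solves \eqref{eq:match}. In our notation it
reads as follows.

\begin{algorithm}\label{algo}
Choose $x^0\in(0,\infty)^{n+1}$. Given $x^t$, let $x^{t+1}$ be the nonnegative
solution of
\begin{equation}\label{eq:update}
x^{t+1}_j\,s_j(x^{t+1})=x^t_j\,a_j(x^t)\,,\qquad j=0,\ldots,n.
\end{equation}
\end{algorithm}

By Lemma~\ref{lemma:solve} the iterates are well defined and lie in $\pp$. Let
$\bw^t$, $\by^t$, $\bv^t$ be the arrays attached to $x^t$. We measure steps and
gradients by
\[
\delta_t=\|\bv^{t+1}-\bv^t\|\,,\qquad
G(x)=\Big(\sum_{j=0}^nx_j\big(\nabla_j\ii(x)\big)^2\Big)^{1/2}.
\]
The next proposition collects what we need. Its first part is the familiar
monotonicity argument for EM algorithms \cite{dlr}; compare the identity in
\cite[Proposition~4.1(iii)]{fs}.

\begin{proposition}\label{prop:properties}
Algorithm~\ref{algo} has the following properties.
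\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item $\ii(x^t)-\ii(x^{t+1})\ge\delta_t^2$ for all $t$.
\item The iterates stay in a compact set $K\subset\dd$.
\item There is a constant $M>0$ such that $G(x^t)\le M\delta_t$ for all $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\ell_j=\log(x^{t+1}_j/x^t_j)$ for $j\le N$ and $\ell_j=0$ for $j>N$. If
$y_k>0$, Jensen's inequality with the weights $x^t_ix^t_j/(x^t*x^t)_k$, $i+j=k$,
gives
\[
y_k\log\frac{(x^{t+1}*x^{t+1})_k}{(x^t*x^t)_k}
\ge\sum_{i+j=k}\by^t_{ij}(\ell_i+\ell_j).
\]
If $y_k=0$, both sides are zero. The symmetric arrays $\by^t$ and $\bw^{t+1}$
have the same row sums, and $\bw^{t+1}_{ij}=0$ unless $i,j\le N$. Therefore
\[
\sum_{ij}\by^t_{ij}(\ell_i+\ell_j)
=\sum_{ij}\bw^{t+1}_{ij}(\ell_i+\ell_j)
=\sum_{ij}\bw^{t+1}_{ij}\log\frac{\bw^{t+1}_{ij}}{\bw^t_{ij}}\,.
\]
Summing over $k$ and using $\sum_k(x*x)_k=\sum_{ij}\bw_{ij}(x)$, we obtain
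\[
\ii(x^t)-\ii(x^{t+1})\ge
\sum_{ij}\Big(\bw^{t+1}_{ij}\log\frac{\bw^{t+1}_{ij}}{\bw^t_{ij}}
-\bw^{t+1}_{ij}+\bw^t_{ij}\Big)\ge\delta_t^2\,.
\]
The last step uses $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$. This is trivial for
$u=0$, and otherwise follows from $\log w\le w-1$ at $w=\sqrt{v/u}$.

(ii) The terms of \eqref{eq:cost} are nonnegative, so by (i) each of them is
bounded along the iterates. The $k$-th term tends to infinity as
$(x*x)_k\to\infty$, and, if $y_k>0$, also as $(x*x)_k\to0$. Hence, for suitable
$\alpha,\beta>0$, the iterates lie in the closed set
\[
K=\{x\in\rr^{n+1}_+:\ (x*x)_k\le\beta\text{ for }0\le k\le n,\
(x*x)_k\ge\alpha\text{ if }y_k>0\}.
\]
This set is bounded, because $x_0^2\ge\alpha$ and $x_0x_k\le\beta$ on it.

(iii) Write $s_j$, $a_j$ for the values at $x^t$. Row $j$ of $\bv^t$ has norm
$(x^t_js_j)^{1/2}$, and by \eqref{eq:update} row $j$ of $\bv^{t+1}$ has norm
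$(x^t_ja_j)^{1/2}$. The triangle inequality, applied row by row, yields
\[
\sum_jx^t_j\big(\sqrt{s_j}-\sqrt{a_j}\big)^2\le\delta_t^2\,.
\]
By \eqref{eq:grad},
$\nabla_j\ii=2(\sqrt{s_j}+\sqrt{a_j})(\sqrt{s_j}-\sqrt{a_j})$. So we may take
for $M$ any common bound on $K$ for the continuous functions
$2(\sqrt{s_j}+\sqrt{a_j})$.
\end{proof}

We can now prove the main result, which contains \cite[Theorem~4.1]{fs}.

\begin{theorem}\label{thm:kt}
Let $y_0>0$. For every $x^0\in(0,\infty)^{n+1}$ the sequence $(x^t)$ converges,
and its limit is a Kuhn-Tucker point of Problem~\ref{problem}.
\end{theorem}

\begin{proof}
We refer to the parts of Proposition~\ref{prop:properties} by their numbers. By
(ii) there is a limit point $x^\infty\in\dd$, and by (i) and continuity
$e_t=\ii(x^t)-\ii(x^\infty)$ decreases to zero. Put $\bv^\infty=\bv(x^\infty)$.

\emph{Convergence.} The function $f(z)=\ii(z_0^2,\ldots,z_n^2)$ is analytic near
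the componentwise square root of $x^\infty$, and $\|\nabla f(\sqrt x)\|=2G(x)$.
Proposition~\ref{prop:loj}, together with \eqref{eq:recover} and (iii), provides
$\theta\in(0,1)$ and $c,\eps>0$ such that
\[
e_t^\theta\le2cM\delta_t\qquad\text{whenever }\|\bv^t-\bv^\infty\|<\eps.
\]
Let $C=2cM/(1-\theta)$. For such $t$, if $e_t>0$, concavity of
$e\mapsto e^{1-\theta}$ and (i) give
\[
C\big(e_t^{1-\theta}-e_{t+1}^{1-\theta}\big)
\ge2cM\,\frac{e_t-e_{t+1}}{e_t^\theta}
\ge2cM\,\frac{\delta_t^2}{e_t^\theta}\ge\delta_t\,.
\]
If $e_t=0$, the first and the last member both vanish, by (i). By the triangle
inequality, the quantity
\[
\Lambda_t=\|\bv^t-\bv^\infty\|+Ce_t^{1-\theta}
\]
therefore satisfies $\Lambda_{t+1}\le\Lambda_t$ whenever $\Lambda_t<\eps$. It
tends to zero along a subsequence, so it is eventually nonincreasing and tends
to zero. By \eqref{eq:recover}, $x^t\to x^\infty$.

\emph{Kuhn-Tucker conditions.} Put $u^t_j=x^t_js_j(x^t)$. By \eqref{eq:update}
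and \eqref{eq:grad},
\begin{equation}\label{eq:u}
u^{t+1}_j-u^t_j=-\tfrac12\,x^t_j\nabla_j\ii(x^t).
\end{equation}
Letting $t\to\infty$ we get $x^\infty_j\nabla_j\ii(x^\infty)=0$. Suppose that
$\nabla_j\ii(x^\infty)<0$. Then $x^\infty_j=0$, so $u^t_j\to0$. Moreover
$a_j(x^\infty)>0$, so $j\le N$ and all $u^t_j$ are positive. But by \eqref{eq:u}
they increase from some $t$ on, a contradiction.
\end{proof}

\begin{remark}
The half support iteration \cite[Algorithm~4.1]{fshalf} equates the row sums of
the same arrays, taken over the square $0\le i,j\le m$ instead of a triangle.
Proposition~\ref{prop:properties} and Theorem~\ref{thm:kt} do not depend on this
change of shape. For positive data and a positive starting point, the same proof
thus gives \cite[Proposition~4.8]{fshalf}, again with convergence.
\end{remark}

\section{A cautionary example}\label{section:example}

Equation \eqref{eq:u} can be written as $u^{t+1}_j=u^t_j(1-g_t)$, where
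$g_t=\nabla_j\ii(x^t)/(2s_j(x^t))$. One might hope to get the sign condition
from this recursion alone, knowing that the steps tend to zero and that
$x_j\nabla_j\ii(x)=0$ at all limit points. The following scalar sequences show
that these facts do not suffice.

\begin{example}\label{example}
Let $g_t=(3+4\sin\log t)/8$ for $t\ge1$, let $u^1=1$ and $u^{t+1}=u^t(1-g_t)$.
Then $u^t>0$ and $|g_{t+1}-g_t|\le1/(2t)$. Comparison with an integral gives
\[
-\log u^t\ge\sum_{\tau<t}g_\tau
=\frac t8\big(3+2\sin\log t-2\cos\log t\big)+O(\log t).
\]
Since $3>2\sqrt2$, the $u^t$ tend to zero exponentially fast. Thus the pairs
$(u^t,g_t)$ have square summable increments, and each limit point $(u,g)$
satisfies $ug=0$. Nevertheless $(0,-\frac18)$ is a limit point.
\end{example}

Here the region $g<0$ is entered and left infinitely often. An argument by
entrance and exit times therefore needs some further input to exclude a slow
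oscillation of this kind. In our proof that input is the analyticity of $\ii$.

\section{Conclusion}

The Kuhn-Tucker property of the synchronous deautoconvolution algorithm follows
from the equality of row sums that defines it and from the analyticity of the
criterion. The proof covers all data with $y_0>0$ and shows that each run has a
single limit. That limit may depend on the starting point, and we do not claim
that it is a minimizer.

\appendix
\section{Solving the system \eqref{eq:match}}\label{app}

We prove the existence and uniqueness asserted in Lemma~\ref{lemma:solve}. As in
\cite{fs}, the solution is built from the middle index outwards, but we take the
partial sums as unknowns. Put $S_{-1}=0$ and $S_p=x'_0+\cdots+x'_p$. For
$-1\le p,q\le n$ with $p+q\le n$ let
\[
R_{p,q}=\sum_{i=0}^p\sum_{j=0}^q\by_{ij}(x)\,,\qquad E_{p,q}=S_pS_q-R_{p,q}\,.
\]
Both are symmetric in $p,q$. Moreover $E_{-1,n}=0$, and
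$R_{p,q}\ge\by_{00}(x)=y_0>0$ for $p,q\ge0$. The two sides of equation $j$ in
\eqref{eq:match} are $(S_j-S_{j-1})S_{n-j}$ and $R_{j,n-j}-R_{j-1,n-j}$, so that
this equation reads
\begin{equation}\label{eq:E}
E_{j,n-j}=E_{j-1,n-j}\,.
\end{equation}
With $m=\lfloor n/2\rfloor$, list the indices alternately from below and from
above, up to the first repetition:
\[
-1,\ n,\ 0,\ n-1,\ 1,\ n-2,\ \ldots,\ m,\ m.
\]
Each index $n-j$, $0\le j\le n$, occurs exactly once as an inner entry of the
list, and its neighbors there are $j-1$ and $j$. The equations \eqref{eq:E} thus
say that $E$ takes the same value on all adjacent pairs. It vanishes on the
first pair, so \eqref{eq:match} is equivalent to
\[
S_pS_q=R_{p,q}\qquad\text{for all adjacent }p,q\ge0.
\]
These equations have exactly one solution with $S_m\ge0$. The last pair gives
$S_m=\sqrt{R_{m,m}}$, and the other $S_p$ follow by division, reading the list
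from right to left. The resulting $S_0,\ldots,S_n$ are positive, so
\eqref{eq:match} gives $x'_j=x_ja_j(x)/S_{n-j}\ge0$. \qed

\end{document}
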